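# The Hinge Loss Generalization Error of Two Layer Convolutional Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Póczos and Singh showed that a linear convolutional layer can improve the generalization of gradient descent without changing the function class. Their bound suggests that a filter of size $k$ saves a factor $2k-1$ in samples on a $d$-pixel classification task. It is proved for a linear surrogate of the hinge loss, and it contains a probability that they estimated by simulation. We bound this probability and establish the factor $2k-1$ for every $k=o(d)$, for the hinge, logistic and exponential losses, as the initialization scale tends to zero. Our main result treats the hinge loss at non-vanishing initialization. It is an asymptotically exact formula for the error when training stops, in terms of the sample size $n$, the filter size and the initial filter. The formula reveals a sharp threshold that the surrogate misses. For $k=d^\gamma$ and initial variance $1/k$, the error tends to $\frac12$ if $\rho=nk/d$ is below $(1-\gamma)^{-2}-1$, and to $\frac12e^{-2\rho}$ if it is above.

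## 1 Introduction

Two networks that represent the same functions can generalize differently when trained by gradient descent. Wu, Póczos and Singh (2019), cited below as WPS, isolated this effect in a small example.

- **Binary classification (Task-Cls).** A position $l$ is uniform on $[d]=\{1,\dots,d\}$. The sample is $(e_l,+1)$ or $(-e_l,-1)$ with equal probability, where $e_l$ is the $l$-th basis vector.

A single layer linear classifier (Model-1-Layer) learns only the positions it has seen. A linear classifier preceded by one trainable filter of size $k$ (Model-Conv-$k$) can also learn nearby positions. Theorem 4 of WPS makes this precise:

$$
\mathcal E^\infty_{\mathrm{Conv}k}\le \Pr(\Omega^c)+\mathcal E_{\rm cov}. \tag{1}
$$

Here $\mathcal E_{\rm cov}$ is half the probability that a test position is at distance at least $k$ from all training positions, and $\Omega$ is the event that a certain $k\times k$ random matrix is primitive.

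This bound leaves three gaps. First, it concerns the infinite-time limit under the loss $-yf_w(x)$, called X-hinge. Its relation to the hinge loss is supported only by experiments. Second, $\Pr(\Omega^c)$ is estimated numerically, through a sufficient condition that needs two adjacent training positions. At sample size $n\asymp d/k$ that condition typically fails once $k\gg\sqrt d$. Third, the bound does not describe the effect of the initial filter, which is large in their experiments. WPS list the real hinge loss, the finite-time behavior, the quality of an initialization and the choice of $k$ as open directions.

We address these on Task-Cls. Our contributions are as follows. (i) We prove $\Pr(\Omega^c)\le 8\exp(-\frac n{288}\min\{1,nk/d\})$, and show that $\Omega$ becomes likely at $n\asymp\sqrt{d/k}$. (ii) We extend (1) to the usual classification losses at small initialization, with a matching lower bound. This establishes the factor $2k-1$ for all $k=o(d)$. (iii) For the hinge loss at non-vanishing initialization, we replace (1) by an asymptotic equality for the network at which training stops. (iv) We deduce the sample complexity under the standard initialization, including its leading constant. For large filters it has a second branch, on which the prediction of X-hinge is false.

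Section 3 states and interprets the results. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Learning Binary Classifiers

Model-Conv-$k$ has weights $w_1\in\mathbb R^k$ and $w_2\in\mathbb R^d$ and computes

$$f_w(x)=\sum_{i=1}^d w_{2,i}\sum_{j=1}^k w_{1,j}\,x_{i+j-1},$$

with zero padding. Both samples at position $l$ have margin $\beta_l=f_w(e_l)$. Ties are broken at random, so the generalization error is

$$\mathcal E(w)=\frac1d\sum_{l=1}^d\bar{\mathcal E}(\beta_l),\qquad \bar{\mathcal E}(x)=\mathbb I\{x<0\}+\tfrac12\mathbb I\{x=0\}.$$

The training positions $l_1,\dots,l_n$ are independent and uniform. We run full-batch gradient descent with learning rate $\alpha$ on $\frac1n\sum_i\ell(\beta_{l_i})$. As in the theorems of WPS, we start from

$$w_1^0=bz,\qquad z\sim\mathcal N(0,I_k),\qquad w_2^0=0 .$$

Write $g=-\ell'$. A loss is *admissible* if $g\ge0$, $g$ is continuous at $0$, and $g(0)>0$. The hinge loss, with $g(x)=\mathbb I\{x<1\}$, is admissible. So are X-hinge ($g\equiv1$) and the logistic and exponential losses. We study

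$$\mathcal E^{\rm end}=\limsup_{t\to\infty}\mathcal E(w^t).$$

If hinge training reaches zero loss, the weights stop moving and $\mathcal E^{\rm end}$ is the error of the final network.

### 2.2 A Form of the Dynamics in Filter Space

Let $A_l\in\mathbb R^{d\times k}$ have entries $\mathbb I\{i+j-1=l\}$, so that $\beta_l=w_1^TA_l^Tw_2$. Put $B_{l,l'}=A_l^TA_{l'}$, and let $S_r$ be the $k\times k$ shift matrix with entries $\mathbb I\{j-j'=r\}$. Then $B_{l,l'}$ is $S_{l-l'}$ with the rows $j>l$ set to zero. It is non-zero exactly when $|l-l'|<k$, and it equals $S_{l-l'}$ when $\max\{l,l'\}\ge k$.

Set $a^t=w_1^t$, $\eta=\alpha/\sqrt n$, $g_i^t=g(\beta^t_{l_i})$ and $p_i^t=\eta\sum_{s<t}g_i^sa^s$. Gradient descent gives $w_2^t=n^{-1/2}\sum_iA_{l_i}p_i^t$, and therefore

$$
a^{t+1}=a^t+\frac\eta n\sum_{i,i'}g_i^tB_{l_i,l_{i'}}p_{i'}^t,\qquad
\beta_l^t=\frac1{\sqrt n}\sum_i (a^t)^TB_{l,l_i}p_i^t. \tag{2}
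$$

Let $T=\frac1n\sum_{i,i'}B_{l_i,l_{i'}}$. The event $\Omega$ in (1) is that $T$ is primitive, meaning that some power of $T$ is entrywise positive. As long as every $g_i^s$ equals $1$, the dynamics are linear, with the closed form found by WPS:

$$
a^t=b\,\mathrm{ch}_t(T)z,\qquad p_i^t=b\,\mathrm{sh}_t(T)z,\qquad
\mathrm{ch}_t(x)\pm\sqrt x\,\mathrm{sh}_t(x)=(1\pm\eta\sqrt x)^t. \tag{3}
$$

Both $\mathrm{ch}_t$ and $\mathrm{sh}_t$ are polynomials in $x$ with non-negative coefficients.

Call $l$ *covered* if $|l-l_i|<k$ for some $i$. Let $U$ be the fraction of uncovered positions, so that $\mathcal E_{\rm cov}=\frac12\mathbb EU$. Every $l\in[k,d-k+1]$ is uncovered with probability $(1-\frac{2k-1}d)^n$, and the other positions with at least this probability. Hence, uniformly in $n$,

$$
\mathcal E_{\rm cov}=\tfrac12e^{-(2k-1)n/d}+o(1)\qquad\text{as }k/d\to0. \tag{4}
$$

## 3 Theoretical Analysis

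We first show that $\mathcal E_{\rm cov}$ is a floor for every loss and that small initialization attains it. We then compute the hinge loss error at non-vanishing initialization.

### 3.1 Admissible Losses at Small Initialization

The positivity that WPS found in the X-hinge limit is preserved by every admissible loss.

**Lemma 1.** *For every admissible loss, $\mathcal E(w^t)\ge U/2$ for all $t$. Suppose that at some time all entries of $a^t,p_1^t,\dots,p_n^t$ are positive, or all are negative. Then $\mathcal E(w^s)=U/2$ for every $s\ge t$, and hinge training stops after finitely many steps.*

Adjacent training positions are not needed for primitivity. It is enough that the short distances between training positions have greatest common divisor one. This gives the following bound.

**Lemma 2.** *For $2\le k\le d/3$ and all $n\ge1$,*

$$1-\frac{n^2k}d\ \le\ \Pr(\Omega^c)\ \le\ 8\exp\Big(-\frac n{288}\min\Big\{1,\frac{nk}d\Big\}\Big).$$

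**Theorem 3.** *Let $2\le k\le d/3$, $n\ge1$ and $\alpha>0$. For every admissible loss, $\mathbb E\,\mathcal E^{\rm end}\ge\mathcal E_{\rm cov}$ for all $b>0$, and*

$$\limsup_{b\to0}\ \mathbb E\,\mathcal E^{\rm end}\le\mathcal E_{\rm cov}+8\exp\Big(-\frac n{288}\min\Big\{1,\frac{nk}d\Big\}\Big).$$

*For X-hinge the upper bound holds at every $b>0$. If $k/d\to0$ and $n^2k/d\to\infty$, the right side is $(1+o(1))\mathcal E_{\rm cov}$.*

By (4), error $\epsilon\in(0,\frac12)$ is reached at small initialization with $(1+o(1))\frac d{2k-1}\log\frac1{2\epsilon}$ samples, and not with fewer, for every $k=o(d)$.

### 3.2 An Exact Formula for the Hinge Loss

When $b$ does not tend to zero, hinge training may stop before the filter becomes positive. Define

$$
\rho=\frac{nk}d,\qquad \Lambda=\sqrt{1+\rho},\qquad \Gamma=\frac{4\sqrt n}{kb^2},\qquad
\lambda=\frac{\Gamma^{\Lambda-1}}{\Lambda\sqrt k},\qquad G=\frac1{\sqrt k}\sum_{j=1}^kz_j .
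$$

The standard normal variable $G$ is the normalized sum of the initial filter. The weighted number of training samples near $l$ is

$$H_l=\sum_{i=1}^n\Big(1-\frac{|l-l_i|}k\Big)_+ .$$

With $\Phi$ the standard normal distribution function, let

$$\Psi(x)=\mathbb E\,\Phi\big(-x\sqrt{H_l}\big),\qquad x\ge0,$$

where the expectation is over the training set and a uniform $l$. This deterministic function decreases from $\Psi(0)=\frac12$ to $\Psi(\infty)=\mathcal E_{\rm cov}$.

**Theorem 4.** *Fix $c_0\in(0,\frac12)$. Let $d\to\infty$ with $0<\alpha\le1$ and*

$$2\le k\le d^{1-c_0},\qquad c_0\le\rho\le 1/c_0,\qquad d^{-1/c_0}\le kb^2\le n^{1/2-c_0}.$$

*Train Model-Conv-$k$ on Task-Cls with the hinge loss. With probability tending to one, training reaches zero loss after finitely many steps. Moreover,*

$$\boxed{\ \mathcal E^{\rm end}-\Psi(\lambda G^2)\to0\quad\text{in probability.}\ }$$

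*In particular, $\mathcal E^{\rm end}-\mathcal E_{\rm cov}\to0$ in probability if $\lambda\to\infty$, and $\mathcal E^{\rm end}\to\frac12$ in probability if $\lambda\to0$.*

The formula reflects a race between two parts of the filter. The matrix $T$ has one eigenvalue near $\Lambda^2$, with a nearly constant eigenvector, and its other eigenvalues are near $1$. In rescaled time $\tau=\eta t$, the constant part of the filter grows like $e^{\Lambda\tau}$ and the random part like $e^\tau$.

The random part alone fits the training set when $e^{2\tau}\approx\Gamma$. At that moment the constant part contributes $\lambda G^2H_l/\sqrt k$ to a test margin, while the random part contributes noise of variance $H_l/k$. The main work in the proof is to control the later steps, in which samples enter and leave the active set of the hinge loss.

### 3.3 Interpreting the Result

#### 3.3.1 The role of the initial filter

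Theorem 4 says that the initial filter affects the limiting error only through $\lambda G^2$. For any fixed $k\ge2$ and fixed $b>0$ we have $\lambda\to\infty$. So the hinge loss attains the floor in that setting, with no smallness assumption on $b$.

When $\lambda$ is of constant order, the error remains random in the limit, and filters with larger $|\sum_jw^0_{1,j}|$ generalize better. When $\lambda\to0$, the hinge loss performs at chance level, although X-hinge attains $\mathcal E_{\rm cov}$ from the same starting point.

#### 3.3.2 Sample complexity and the comparison with Model-1-Layer

Consider the standard fan-in variance $b^2=1/k$.

**Corollary 5.** *Use the hinge loss with $b^2=1/k$ and $0<\alpha\le1$. Let $2\le k=d^{\gamma+o(1)}$ with $\gamma\in[0,1)$, and put $\rho_*=(1-\gamma)^{-2}-1$.*

*(i) If $\gamma>0$ and $nk/d\to\rho_0\in(0,\infty)$, then in probability*

$$\mathcal E^{\rm end}\to\begin{cases}\frac12,&\rho_0<\rho_*,\\[2pt] \frac12e^{-2\rho_0},&\rho_0>\rho_*.\end{cases}$$

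*(ii) For fixed $\epsilon\in(0,\frac12)$, the least $n$ with $\mathbb E\,\mathcal E^{\rm end}\le\epsilon$ is*

$$(1+o(1))\max\Big\{\frac d{2k-1}\log\frac1{2\epsilon},\ \ \rho_*\frac dk\Big\}.$$

For example, take $k=\sqrt d$. As $n$ passes $3\sqrt d$, the limiting error drops from $0.5$ to $\frac12e^{-6}\approx0.0012$.

Model-1-Layer has error $\frac12(1-1/d)^n$, so it needs $(1+o(1))\,d\log\frac1{2\epsilon}$ samples. The factor saved by convolution is therefore asymptotic to

$$\min\Big\{2k-1,\ \frac k{\rho_*}\log\frac1{2\epsilon}\Big\},$$

where the second term is infinite for $\gamma=0$. The factor $2k-1$ is correct exactly when $(1-\gamma)^{-2}\le1+\frac12\log\frac1{2\epsilon}$.

## 4 Related Work

The closest work is WPS. The task, the closed form (3) and the use of the Perron–Frobenius theorem are theirs. They also conjectured from experiments that hinge training generalizes according to how close it gets to the X-hinge limit before it stops. We know of no later improvement of (1).

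Gunasekar et al. (2018), Yun et al. (2021) and Jagadeesan et al. (2022) describe the limiting directions or the induced regularizers of linear convolutional networks. Diederen et al. (2026) prove that gradient flow on such networks converges to a critical point for a class of losses. These results do not give the test error at the finite time when hinge training stops.

That early training from small weights acts like a spectral method is a known idea (Saxe et al., 2014; Stöger and Soltanolkotabi, 2021). Pinson et al. (2023) study the resulting preference of linear convolutional networks for dominant frequencies. Xiang and Chakraborty (2026) prove early alignment and an invariant cone for ReLU convolutional networks on patch data, without addressing test error. Theorem 3 follows the same pattern of alignment followed by invariance.

The influence of initialization scale on implicit bias is studied by Moroshko et al. (2020). Cao et al. (2022) use a signal–noise decomposition of the filters to obtain a transition between learning and memorization. Our decomposition is similar in spirit, but their noise is in the inputs, while ours is the initial filter and our data are noiseless. Sample complexity gains from locality and weight sharing in other data models are studied by Li et al. (2021), Lahoti et al. (2024) and Mori and Weber (2026).

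## 5 Conclusion

We determined the generalization error of Model-Conv-$k$ on Task-Cls under the hinge loss. X-hinge predicts this error correctly when $\lambda\to\infty$ and can be far off otherwise. Several questions remain. (i) Our theorems assume $w_2^0=0$, and a random output layer may change the formula. (ii) Theorem 4 is asymptotic, and we have not tested its accuracy at small $d$. (iii) The logistic loss never stops training, and its eventual error below the threshold is open. (iv) The two control tasks of WPS lack the non-negativity used in our proofs.

## A Proof of Lemma 1

If $l$ is uncovered, every $B_{l,l_i}$ vanishes, so $\beta_l^t=0$. This proves the lower bound.

Replacing $z$ by $-z$ negates all weights and preserves all margins, so we may assume the entries are positive. Since $g\ge0$ and $B_{l,l'}\ge0$, the vectors $a^s$ and $p_i^s$ are entrywise non-decreasing for $s\ge t$. By (2), the margins are non-decreasing and every covered position has positive margin.

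Under the hinge loss, each step with $g_i^s=1$ raises $\beta_{l_i}$ by at least $\eta n^{-1/2}(a_1^t)^2$, because $(B_{l_i,l_i})_{11}=1$. Each sample therefore has only finitely many such steps. ∎

## B Proof of Lemma 2

Unless two samples are at distance less than $k$, the matrix $T$ is diagonal and so not primitive. Thus $\Pr(\Omega)\le\binom n2\frac{2k-1}d\le n^2k/d$.

For the upper bound we may assume $n\ge2$. We use the theorem of Fine and Wilf (1965): a word of length at least $p+q-\gcd(p,q)$ with periods $p$ and $q$ has period $\gcd(p,q)$.

Let $L=\lfloor k/2\rfloor+1$. Pack $\{k,\dots,d\}$ with disjoint blocks of $L$ consecutive positions. The blocks cover at least $d-3k/2\ge d/2$ positions. For each sample that falls in an already occupied block, record its distance from the first sample in that block. Let $J$ be the number of recorded distances.

Color each $j\in[k]$ by its connected component in the graph of non-zero entries of $T$. A recorded distance $r>0$ gives $T_{j,j+r}>0$ for all $j\le k-r$, so the color word has period $r\le k/2$. If the recorded distances have gcd one, repeated use of Fine–Wilf shows that the word is constant. Then $T$ is irreducible. Since $T_{11}>0$, it is primitive.

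Condition on which block, if any, contains each sample, and on the first position in each block. The $J$ distances are then independent. A given prime $p\le L$ divides each of them with probability at most $\lceil L/p\rceil/L\le2/(p+1)$. If the gcd is not one, some prime $p\le L$ divides them all. For $J\ge2$ this has probability at most

$$\sum_{j\ge3}(2/j)^J\le(2/3)^J\sum_{j\ge3}(3/j)^2\le4(2/3)^J.$$

The last bound is trivial for $J\le1$. Hence $\Pr(\Omega^c)\le4\,\mathbb E(2/3)^J$.

Expose the first $\lfloor n/2\rfloor\ge n/3$ samples. By Hoeffding's inequality, at least $n/12$ of them fall in blocks, except with probability $e^{-n/24}$. In that case one of the following holds.

- Already $J\ge n/24$, so that $(2/3)^J\le e^{-n/60}$.
- At least $n/24$ blocks are occupied. Each remaining sample falls in one of these blocks independently with probability $q\ge nk/(48d)$. The conditional mean of $(2/3)^J$ is then at most $(1-q/3)^{n/2}\le e^{-n^2k/(288d)}$.

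Adding the exceptional probability to the larger of these two bounds proves the lemma. ∎

## C Proof of Theorem 3

The lower bound follows from Lemma 1. For the upper bound, absorb $g(0)$ into $\alpha$, so that $g(0)=1$.

Fix a training set in $\Omega$. By Perron–Frobenius, the positive semidefinite matrix $T$ has a simple top eigenvalue $x_1$ with a positive unit eigenvector $v$. Almost surely $v^Tz\ne0$. By (3),

$$\frac{\mathrm{ch}_t(T)z}{\mathrm{ch}_t(x_1)}\to(v^Tz)v,\qquad\frac{\mathrm{sh}_t(T)z}{\mathrm{sh}_t(x_1)}\to(v^Tz)v .$$

Choose a time $t$ at which all entries of both vectors have the sign of $v^Tz$.

Now let $b\to0$. By induction on $s\le t$, the margins at time $s$ are $O(b^2)$, so $g_i^s\to1$, and $(a^s/b,\,p_i^s/b)$ converges to $(\mathrm{ch}_s(T)z,\,\mathrm{sh}_s(T)z)$. For all sufficiently small $b$, Lemma 1 therefore gives $\mathcal E^{\rm end}=U/2$. The reverse Fatou lemma and Lemma 2 give the upper bound. For X-hinge, $\mathcal E^{\rm end}$ does not depend on $b$.

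Finally, $\mathcal E_{\rm cov}\ge\frac12(1-2k/d)^n\ge\frac12e^{-4nk/d}$. If $k/d\to0$ and $n^2k/d\to\infty$, then $\frac n{288}\min\{1,nk/d\}-4nk/d\to\infty$, which proves the last claim. ∎

## D Proof of Theorem 4

It suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that either $k=d^{o(1)}$ or $k\ge d^c$ for some $c>0$, and that $\lambda$ either is bounded or tends to infinity. Constants $c,C>0$ may depend on $c_0$ and the subsequence. Put

$$\delta=n^{-1/3},\qquad\omega=(\log\log d)^{1/3},\qquad m=\lceil2\log d/\log\log d\rceil,\qquad v_0=k^{-1/2}(1,\dots,1)^T .$$

Note that $\eta\le\delta\le d^{-c}$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^{o(1)}Y$ with a deterministic factor that is uniform in all indices and times. Unmarked norms are Euclidean or operator norms. Sample $i$ is *active* at time $t$ if $g_i^t=1$. It is *regular* if $l_i\ge k$ and no other sample has the same position.

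### D.1 A good event

For $x\in\mathbb R^k$ define

$$
N(x)=\max_I\sup_\theta\Big|\sum_{j\in I}x_je^{\mathrm ij\theta}\Big|,\qquad
N_z(x)=\max_{I,r}\Big|\sum_{j\in I}x_jz_{j+r}\Big| .
$$

Here $I$ ranges over subintervals of $[k]$, $r$ over integers, and $z$ is extended by zero. Parseval's identity gives $\|x\|\le N(x)$. Each $B_{l,l'}$ shifts a vector and restricts it to an interval. It is therefore a contraction for $\|\cdot\|$, for $N$ and for $N_z$. Also, $|z^TB_{l,l'}x|$ and $|x^TB_{l,l'}z|$ are at most $N_z(x)$.

For $|r|<k$ let $h_r=\frac1n\#\{(i,i'):i\ne i',\ l_i-l_{i'}=r\}$. Let $\deg_i=\#\{i':|l_i-l_{i'}|<k\}$, so that $\frac1n\sum_i\deg_i=1+\sum_rh_r$.

**Lemma 6.** *With probability $1-o(1)$ the following hold.*

*(G1) Every interval of $2k-1$ positions contains at most $m$ samples, $\min_il_i\ge k/\omega$, and the number of irregular samples is $\prec1+n/k$.*

*(G2) We have $\sum_rh_r\le C$, $\|h\|\le C(k^{-1/2}+\delta)$ and $\|T-I-\rho v_0v_0^T\|\le2\delta$. Consequently the top eigenvalue $x_1$ of $T$ is within $2\delta$ of $\Lambda^2$, and all other eigenvalues are within $2\delta$ of $1$. The top unit eigenvector $v$ can be chosen with $v\ge0$ and $\|v-v_0\|\le C\delta$.*

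*(G3) With $G_v=v^Tz$ and $Q=I-vv^T$, we have $1/\log d\le|G_v|\le\log d$. For all $l,l'$ and all $j\ge1$,*

$$N(z)\prec\sqrt k,\qquad z^TB_{l,l'}z-\operatorname{tr}B_{l,l'}\prec\sqrt k,\qquad N\big((T-I)^jQz\big)\prec(4\delta)^j\sqrt k .$$

*Proof.* (G1) A given interval contains $m$ or more samples with probability at most $(2\rho)^m/m!=d^{-2+o(1)}$. Next, $\Pr(\min_il_i<k/\omega)\le\rho/\omega$. The expected number of irregular samples is at most $\rho(1+n/k)$, and Markov's inequality applies.

(G2) Let $F(\theta)=\sum_rh_re^{\mathrm ir\theta}$, and reveal $l_1,\dots,l_n$ in order. Each pair of samples contributes at most $2/n$ to $F(\theta)$ in absolute value, and only when their distance is less than $k$. Given one member of the pair, this has probability at most $2k/d$. The $i$-th Doob martingale increment is therefore at most $\frac2n(\deg_i+4\rho)$ in absolute value.

The variable $\deg_i-1$ is dominated by $\mathrm{Bin}(n,2k/d)$, whose moments are bounded. For $q\ge2$, Burkholder's (1973) inequality bounds the $L^q$ norm of a martingale by $C_q(\sum_i\|\Delta_i\|_{L^q}^2)^{1/2}$, where the $\Delta_i$ are its increments. Hence $\|F(\theta)-\mathbb EF(\theta)\|_{L^q}\le C_q'n^{-1/2}$.

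By Bernstein's derivative inequality, the supremum of a trigonometric polynomial of degree at most $k$ is at most twice its maximum on a grid of $\lceil2\pi k\rceil$ equally spaced points. A union bound with a large fixed $q$ gives $\sup_\theta|F-\mathbb EF|\le\delta$ with probability $1-o(1)$.

Now $\mathbb Eh_r=(n-1)(d-|r|)/d^2=n/d+O(1/d)$. Evaluating $F$ at $0$ and using Parseval gives the two bounds on $h$.

The matrix $T$ differs from $I+\sum_rh_rS_r$ only through pairs with both positions below $k$, which contribute at most $m^2/n$ in norm. A Toeplitz matrix has norm at most the supremum of its symbol, so $\|\sum_r(h_r-\mathbb Eh_r)S_r\|\le\delta$. Since $\sum_{|r|<k}S_r=kv_0v_0^T$, we have $\|\sum_r\mathbb Eh_rS_r-\rho v_0v_0^T\|=O(k/d)=O(1/n)$. This proves the bound on $T$. The consequences follow from the Weyl and Davis–Kahan perturbation bounds and Perron–Frobenius.

(G3) Condition on the training set. Then $G_v$ is standard normal. The grid argument above and the Gaussian maximal inequality give $\mathbb EN(y)\le Cs\sqrt{k\log d}$ for any centered Gaussian $y\in\mathbb R^k$ with covariance at most $s^2I$. Since $\|(T-I)Q\|\le2\delta$,

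$$\mathbb E\Big[N(z)+\sum_{j\ge1}(4\delta)^{-j}N\big((T-I)^jQz\big)\Big]\le C\sqrt{k\log d}.$$

Markov's inequality gives the bounds on $N$.

Gaussian hypercontractivity (Janson, 1997) gives $\|z^TBz-\operatorname{tr}B\|_{L^q}\le Cq\|B\|_F$. Here $\|B_{l,l'}\|_F\le\sqrt k$. Take $q=\log d$ and a union bound over the $d^2$ pairs. ∎

We work on this event from now on. By the symmetry $z\mapsto-z$, we take $G_v>0$ when analyzing the trajectory. Note that $G_v-G\to0$ in probability.

### D.2 The linear phase

For $\tau=\eta t=O(\log d)$ and $\frac14\le x\le C$, (3) gives

$$
\mathrm{ch}_t(x)=(1+O(\eta\log d))\cosh(\tau\sqrt x),\qquad
\mathrm{sh}_t(x)=(1+O(\eta\log d))\frac{\sinh(\tau\sqrt x)}{\sqrt x}, \tag{5}
$$

the second for $\tau\ge1$.

Let $t_0$ be the first $t$ with $\|b\,\mathrm{ch}_t(T)z\|^2\ge\sqrt n/(2m)$, and put $\tau_0=\eta t_0$. The bounds

$$\frac{(1+\eta)^t}{2\log d}\le\|\mathrm{ch}_t(T)z\|\le e^{C\eta t}\|z\|$$

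and the assumptions on $kb^2$ imply $c\log d\le\tau_0\le C\log d$.

On the spectrum of $T$ we have $0\le\mathrm{sh}_t\le2\,\mathrm{ch}_t$. So for $t<t_0$ the linear dynamics satisfy $|\beta_l^t|\le2mn^{-1/2}\|a^t\|^2<1$. Hinge training thus follows (3) through time $t_0$. Since $\mathrm{ch}_{t+1}\le2\,\mathrm{ch}_t$ on the spectrum, $\|a^{t_0}\|^2\asymp\sqrt n/m$.

**Small filters.** Suppose $k=d^{o(1)}$. Then $\lambda\to\infty$, and every entry of $v$ is at least $1/(2\sqrt k)$. By (5) and $\tau_0\ge c\log d$,

$$\frac{\|\mathrm{ch}_{t_0}(T)Qz\|}{G_v\,\mathrm{ch}_{t_0}(x_1)}\le d^{-c},$$

and the same holds for $\mathrm{sh}_{t_0}$. Hence $a^{t_0}$ and all $p_i^{t_0}$ are positive. By Lemma 1, training stops and $\mathcal E^{\rm end}=U/2$. This case is completed in Section D.7.

**Large filters.** In the rest of Sections D.2–D.6 assume $k\ge d^c$, and put $\xi=k^{-1/4}+\delta\le d^{-c}$. For $t\le t_0$ write

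$$
a^t=\varphi^tz+\sigma^t+\zeta^t,\qquad\varphi^t=b\,\mathrm{ch}_t(1),\qquad\sigma^t=bG_v\,\mathrm{ch}_t(x_1)\,v . \tag{6}
$$

The sizes of the random and constant parts at time $t_0$ are $\nu=\sqrt k\,\varphi^{t_0}$ and $\mu=\|\sigma^{t_0}\|$. By (5), (G2) and (G3), $\|a^{t_0}\|^2=\mu^2+(1+o(1))\nu^2$. Also $\nu^2=(1+o(1))\sqrt n\,e^{2\tau_0}/\Gamma$ and $\mu^2/\nu^2=d^{o(1)}e^{2(\Lambda-1)\tau_0}/k$. Therefore

$$
\nu^2+\mu^2\asymp\frac{\sqrt n}m,\qquad
\frac{\mu^2}{\nu^2}=d^{o(1)}\,\frac\lambda{\sqrt k}\Big(\frac{\nu^2}{\sqrt n}\Big)^{\Lambda-1}, \tag{7}
$$

where the factor $d^{o(1)}$ is two-sided.

The remainder in (6) is $\zeta^t=b(\mathrm{ch}_t(T)-\mathrm{ch}_t(1)I)Qz-\varphi^tG_vv$. The Taylor coefficients of $\mathrm{ch}_t$ at $1$ are non-negative, so (G3) and (5) give

$$N\big((\mathrm{ch}_t(T)-\mathrm{ch}_t(1)I)Qz\big)\prec\big(\mathrm{ch}_t(1+4\delta)-\mathrm{ch}_t(1)\big)\sqrt k\prec\delta\,\mathrm{ch}_t(1)\sqrt k .$$

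Moreover, $N(v)\le\sqrt k$ and $N_z(v)\le N(z)/\sqrt k+C\delta\|z\|\prec\xi\sqrt k$. For $t\le t_0$ we conclude that

$$
\varphi^t\prec\frac\nu{\sqrt k},\qquad\|\sigma^t\|\prec\mu,\qquad N_z(\sigma^t)\prec\xi\sqrt k\,\mu,\qquad N(\zeta^t)\prec\nu,\qquad\|\zeta^t\|\prec\xi\nu . \tag{8}
$$

### D.3 The nonlinear phase

For a sequence $y=(y^t)$ let $P_i^ty=\eta\sum_{s<t}g_i^sy^s$. For a vector sequence, let

$$K^ty=\frac1n\sum_{i,i'}g_i^tB_{l_i,l_{i'}}P_{i'}^ty .$$

Thus $a^{t+1}=a^t+\eta K^ta$. Extend the decomposition (6) past $t_0$ by

$$
\varphi^{t+1}=\varphi^t+\frac\eta n\sum_{i:\,l_i\ge k}g_i^tP_i^t\varphi,\qquad
\sigma^{t+1}=\sigma^t+\eta K^t\sigma,\qquad
\zeta^t=a^t-\varphi^tz-\sigma^t. \tag{9}
$$

Both $\varphi^t$ and $\sigma^t$ are non-negative and entrywise non-decreasing in $t$.

The *activity* of a sample on a time interval is $\eta$ times the number of steps in that interval at which it is active. Let

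$$D=m\omega^2=o(\log d),\qquad t_1=t_0+\lceil D/\eta\rceil .$$

Let $t_2$ be the first time at which some sample has activity above $\frac12$ on $[t_1,t_2)$, with $t_2=\infty$ if there is none. Every sample has activity at most $1$ on $[t_1,t_2)$ and at most $D+2$ on $[t_0,t_2)$.

Put $\kappa_t=\frac1n\sum_ig_i^t\deg_i$. By (G2), $\eta\sum_{t_0\le t<t_2}\kappa_t\le C(D+2)$. For each of our three seminorms $|\cdot|$, the contraction property gives $|K^ty|\le\kappa_t\max_iP_i^t|y|$.

**Lemma 7.** *Let $y^t\ge0$ be scalars with $y^t\le X$ for $t\le t_0$ and*

$$y^t\le X+\eta\sum_{t_0\le s<t}\kappa_s\max_iP_i^sy\qquad(t_0\le t\le t_2).$$

*Then $y^t\prec X$ and $P_i^ty\prec X$ for all $t\le t_2$.*

*Proof.* Let $Z_t=\max_{s\le t}y^s+\eta\sum_{s<\min\{t,t_1\}}y^s$. The activity bound after $t_1$ gives $P_i^ty\le Z_t$. Hence

$$Z_t\le(1+\tau_0)X+\eta\sum_{t_0\le s<t}\big(\kappa_s+\mathbb I\{s<t_1\}\big)Z_s .$$

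The discrete Gronwall inequality gives $Z_t\le(1+\tau_0)Xe^{C(D+2)}\prec X$. ∎

**Lemma 8.** *The bounds (8) hold for all $t\le t_2$. They also hold with $\varphi^t,\sigma^t,\zeta^t$ replaced by $P_i^t\varphi,P_i^t\sigma,P_i^t\zeta$.*

*Proof.* For $\varphi$ and $\sigma$, apply Lemma 7 to (9). For the remainder, (9) gives

$$
\zeta^t=\zeta^{t_0}+\eta\sum_{t_0\le s<t}K^s\zeta+R^t,\qquad
R^t=\frac1n{\sum_{i,i'}}'q_{ii'}B_{l_i,l_{i'}}z .
$$

The primed sum omits the pairs $i=i'$ with $l_i\ge k$, and

$$0\le q_{ii'}=\eta\sum_{t_0\le s<t}g_i^sP_{i'}^s\varphi\prec\nu/\sqrt k .$$

By contraction and (G2), $N(R^t)\prec\nu$.

For the Euclidean norm, the at most $m^2$ pairs with both positions below $k$ contribute $O_\prec(\nu/n)$. The other pairs contribute $\sum_rh_r'S_rz$ with $0\le h_r'\prec h_r\nu/\sqrt k$. This vector is a restriction of the convolution $h'*z$. By Parseval its norm is at most $\|h'\|N(z)\prec\xi\nu$. Hence $\|R^t\|\prec\xi\nu$. Now apply Lemma 7 to $N(\zeta^t)$ and to $\|\zeta^t\|$. ∎

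**Lemma 9.** *We have $t_2=\infty$, and training stops at a finite time $t_f$. Define*

$$\bar\beta_l^t=\frac1{\sqrt n}\sum_i\Big[\varphi^t(P_i^t\varphi)\operatorname{tr}B_{l,l_i}+(\sigma^t)^TB_{l,l_i}P_i^t\sigma\Big].$$

*There is a deterministic $\varepsilon_d\prec\xi$ with $|\beta_l^t-\bar\beta_l^t|\le\varepsilon_d$ for all $l,t$. For $t\ge t_0$, the activity of sample $i$ from time $t$ onward is at most*

$$
\eta+Cm\omega\,\big(1+\varepsilon_d-\bar\beta_{l_i}^t\big)_+ . \tag{10}
$$

*Every sample is inactive at some time in $[t_0,t_1)$.*

*Proof.* First let $t\le t_2$, and insert the decomposition into the margin formula (2). At most $m$ samples contribute. For each of them, Lemma 8 and (G3) give these bounds:

- Replacing $z^TB_{l,l_i}z$ by its trace costs $O_\prec(\nu^2/\sqrt k)$.
- The terms mixing $z$ and $\sigma$ are $O_\prec(\xi\nu\mu)$.
- The terms containing $\zeta$ are $O_\prec(\xi\nu(\nu+\mu))$.

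Dividing by $\sqrt n$ and using (7) gives $|\beta_l^t-\bar\beta_l^t|\le\varepsilon_d$.

Each $\bar\beta_l^t$ is non-negative and non-decreasing in $t$. By (G1) and (G2), $\operatorname{tr}B_{l_i,l_i}\ge k/\omega$ and $v^TB_{l_i,l_i}v\ge1/\omega-C\delta$. A step after $t_0$ at which $i$ is active therefore raises $\bar\beta_{l_i}$ by at least

$$\frac\eta{\sqrt n}\cdot\frac{\nu^2+\mu^2}{2\omega}\ge\frac{c\eta}{m\omega}.$$

Activity at time $s$ requires $\bar\beta_{l_i}^s<1+\varepsilon_d$. This proves (10) for the activity on $[t,t_2)$.

At $t=t_0$ the bound is $O(m\omega)<D$. So each sample is inactive at some time in $[t_0,t_1)$, and by monotonicity $\bar\beta_{l_i}^{t_1}\ge1-\varepsilon_d$. At $t=t_1$ the bound becomes $\eta+2Cm\omega\varepsilon_d<\frac12$. Hence $t_2=\infty$. Every sample is then active only finitely often, so training stops. ∎

### D.4 Test margins

Let $l$ be uniform on $[d]$, independent of everything else. By (G1), with probability $1-o(1)$ we have $l\ge k$, $l$ is not a training position, and all samples within distance less than $k$ of $l$ are regular. We assume this below. In particular $B_{l,l_i}=S_{l-l_i}$.

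For vectors $x,y_1,\dots,y_n$ that do not depend on $l$, Cauchy–Schwarz and Parseval give

$$
\begin{aligned}
\mathbb E_l\Big|\sum_ix^TS_{l-l_i}y_i\Big|
&\le\frac{n\sqrt{2k}}d\max_i\Big(\sum_r(x^TS_ry_i)^2\Big)^{1/2}\\
&\le\frac C{\sqrt k}\max_i\min\big\{N(x)\|y_i\|,\ \|x\|N(y_i)\big\}.
\end{aligned}
$$

Expand $\beta_l^{t_f}$ into nine terms using (2) and the decomposition. Apply this inequality to the seven terms other than the $z$–$z$ and $\sigma$–$\sigma$ terms. By Lemma 8, the $z$–$\zeta$ and $\zeta$–$\zeta$ terms have mean absolute value $O_\prec(\xi\nu^2/\sqrt{nk})$. The $z$–$\sigma$ and $\zeta$–$\sigma$ terms have mean absolute value $O_\prec(\nu\mu/\sqrt{nk})$.

Now use $\nu\mu/\sqrt k\le k^{-1/4}(\nu^2/\sqrt k+\mu^2)$ and Markov's inequality. With probability $1-o(1)$,

$$
\beta_l^{t_f}=\frac1{\sqrt n}\sum_i\Big[\varphi^{t_f}(P_i^{t_f}\varphi)\,z^TS_{l-l_i}z+(\sigma^{t_f})^TS_{l-l_i}P_i^{t_f}\sigma\Big]
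+O_\prec\Big(\xi\,\frac{\nu^2/\sqrt k+\mu^2}{\sqrt n}\Big). \tag{11}
$$

We will also use two elementary facts:

$$
\sum_iv^TS_{l-l_i}v=H_l+O(m\delta),\qquad\Pr(0<H_l<\epsilon)\le2\rho\epsilon\quad(0<\epsilon<1). \tag{12}
$$

The first follows from $v_0^TS_rv_0=(1-|r|/k)_+$. The second holds for every $k$, because fewer than $2\epsilon k$ integers $r$ satisfy $0<1-|r|/k<\epsilon$.

Passing to a subsequence, we assume one of the next two cases.

### D.5 The case $\lambda\ge k^{1/4}$

Either $\mu\ge\nu$, or (7) gives $\nu^2\asymp\sqrt n/m$ and then $\mu^2/\nu^2\ge d^{-o(1)}k^{-1/4}$. In both situations $\nu^2/\sqrt k\prec\xi\mu^2$.

Since $l$ is not a training position, (G3) gives $z^TS_{l-l_i}z\prec\sqrt k$. The $z$–$z$ term and the remainder in (11) are therefore $O_\prec(\xi\mu^2/\sqrt n)$.

By monotonicity, the $\sigma$–$\sigma$ term is at least its value at $t_0$. By (5) and (12), that value is at least $c\mu^2n^{-1/2}(H_l-O(m\delta))$. Hence, with probability $1-o(1)$,

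$$\sqrt n\,\beta_l^{t_f}/\mu^2\ge cH_l-o(1).$$

The covered positions are those with $H_l>0$. By (12), the probability that $l$ is covered and $\beta_l^{t_f}\le0$ tends to zero. So $\mathcal E^{\rm end}-U/2\to0$ in probability.

### D.6 The case $\lambda\le k^{1/4}$

Now (7) gives

$$
\mu^2/\sqrt n\prec\lambda/\sqrt k\le\xi . \tag{13}
$$

We show that all regular samples are fitted at nearly the same time, and that the weights barely move afterwards. Let $t_*$ be the first time at which a regular sample is inactive. Then $t_0\le t_*<t_1$.

**Before $t_*$.** By (G1), the fraction of irregular samples is $O_\prec(\xi)$. So only $O_\prec(\xi n)$ pairs with $B_{l_i,l_{i'}}\ne0$ involve an irregular sample. Since $\eta t_1=O(\log d)$, Lemma 8 gives, for $t_0\le t<t_*$,

$$\sigma^{t+1}=\sigma^t+\eta^2T\sum_{s<t}\sigma^s+\eta\,O_\prec(\xi\mu).$$

The sequence $bG_v\mathrm{ch}_t(x_1)v$ solves this recursion without the error term, and it agrees with $\sigma^t$ through time $t_0$. Let $y_t$ be the norm of their difference and $Y_t=y_t+\eta\sum_{s<t}y_s$. Then

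$$Y_{t+1}\le(1+C\eta)Y_t+\eta\,O_\prec(\xi\mu).$$

As $\eta(t_*-t_0)\le D+1$, we get $Y_t\prec\xi\mu$. The same argument applies to $\varphi$, with $T$ replaced by $1$. For regular $i$ and $t\le t_*$ this gives

$$
\begin{aligned}
\varphi^t&=b\,\mathrm{ch}_t(1)+O_\prec(\xi\nu/\sqrt k),&P_i^t\varphi&=b\,\mathrm{sh}_t(1)+O_\prec(\xi\nu/\sqrt k),\\
\sigma^t&=bG_v\mathrm{ch}_t(x_1)v+O_\prec(\xi\mu),&P_i^t\sigma&=bG_v\mathrm{sh}_t(x_1)v+O_\prec(\xi\mu).
\end{aligned} \tag{14}
$$

**At $t_*$.** Put $M_t=kb^2\mathrm{ch}_t(1)\mathrm{sh}_t(1)/\sqrt n$. For regular $i$ we have $\operatorname{tr}B_{l_i,l_{i'}}=k\,\mathbb I\{i=i'\}$. By (13) and (14), every regular sample satisfies $\bar\beta_{l_i}^t=M_t+O_\prec(\xi)$ for $t\le t_*$.

All regular samples are active at $t_*-1$, one is inactive at $t_*$, and $M_{t_*}/M_{t_*-1}=1+O(\eta)$. Hence $M_{t_*}=1+O_\prec(\xi)$. By (5), $e^{2\eta t_*}=(1+o(1))\Gamma$, and so

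$$
\frac{b^2\,\mathrm{ch}_{t_*}(x_1)\,\mathrm{sh}_{t_*}(x_1)}{\sqrt n}=(1+o(1))\frac{b^2\Gamma^\Lambda}{4\Lambda\sqrt n}=(1+o(1))\frac\lambda{\sqrt k}. \tag{15}
$$

**After $t_*$.** By (10), each regular sample has remaining activity $O_\prec(\xi)$, and each irregular sample has remaining activity $O_\prec(1)$. Therefore $\eta\sum_{t\ge t_*}\kappa_t\prec\xi$. By (9) and Lemma 8, the four quantities in (14) change between $t_*$ and $t_f$ by no more than the error terms displayed there.

Substitute these values into (11), and use (12), (13), (15) and $M_{t_*}=1+O_\prec(\xi)$. Writing $o_P(1)$ for a term that tends to zero in probability, we obtain

$$
\sqrt k\,\beta_l^{t_f}=\frac1{\sqrt k}\sum_iz^TS_{l-l_i}z+\lambda G^2H_l+(1+\lambda)\,o_P(1). \tag{16}
$$

For $l$ outside the training set, the first term has conditional mean zero and variance at most $2\deg(l)^2$, where $\deg(l)$ counts the samples within distance less than $k$ of $l$. Since $\mathbb E\deg(l)\le2\rho$, this term is bounded in probability. If $\lambda\to\infty$, then (16) and (12) again give $\mathcal E^{\rm end}-U/2\to0$ in probability.

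### D.7 From margins to the error

Let $\hat\Psi(x)=\frac1d\sum_l\Phi(-x\sqrt{H_l})$, whose mean is $\Psi(x)$. Moving one sample changes at most $4k$ of the summands. The Efron–Stein inequality (Boucheron et al., 2013) gives

$$\operatorname{Var}\hat\Psi(x)\le Cn(k/d)^2=O(1/n),$$

uniformly in $x$. Since $G$ is independent of the training set, it remains to prove that $\mathcal E^{\rm end}-\hat\Psi(\lambda G^2)\to0$ in probability.

Suppose first that $\lambda\to\infty$. In all such cases we showed $\mathcal E^{\rm end}-U/2\to0$. By (12),

$$
0\le\mathbb E\big[\hat\Psi(x)-U/2\big]\le2\rho\epsilon+\Phi(-x\sqrt\epsilon). \tag{17}
$$

Since $\lambda G^2\to\infty$ in probability, the claim follows.

Suppose now that $\lambda$ is bounded, so that (16) applies. Draw two independent test positions $l,l'$. With probability $1-O(n^2k/d^2+n/d)=1-o(1)$, those distances $|l-l_i|$ and $|l'-l_i|$ that are less than $k$ are all non-zero and distinct. Fix such a configuration satisfying (G1), with $H_l,H_{l'}\ge\epsilon$.

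Let $W$ be the symmetric part of $\sum_iS_{l-l_i}$, and define $W'$ likewise for $l'$. Then

$$\operatorname{tr}W=\operatorname{tr}W'=\operatorname{tr}WW'=0,\qquad2\operatorname{tr}W^2=kH_l,\qquad2\operatorname{tr}W'^2=kH_{l'},\qquad\|W\|,\|W'\|\le m .$$

Put $Z=z^TWz/\sqrt{kH_l}$ and $Z'=z^TW'z/\sqrt{kH_{l'}}$. A linear combination of $Z,Z'$ with unit coefficient vector is a centered Gaussian quadratic form of variance one. Its matrix has operator norm $O(m/\sqrt{k\epsilon})=o(1)$. Diagonalizing and applying Lyapunov's central limit theorem shows that it is asymptotically standard normal.

Replacing $z$ by $z-Gv_0$, which is independent of $G$, changes $Z$ and $Z'$ by $o_P(1)$. By the Cramér–Wold device, $(G,Z,Z')$ converges to a standard normal vector in $\mathbb R^3$, uniformly over these configurations.

Let $X_l=\bar{\mathcal E}(\beta_l^{t_f})-\Phi(-\lambda G^2\sqrt{H_l})$ on the good event, and $X_l=0$ off it. On $\{H_l,H_{l'}\ge\epsilon\}$, (16) shows that, outside an event of probability $o(1)$,

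$$X_l=\mathbb I\{Z<-\lambda G^2\sqrt{H_l}\}-\Phi(-\lambda G^2\sqrt{H_l}),$$

and likewise for $l'$. Under the limiting law, these two variables are independent and centered given $G$. Thus $\mathbb E[X_lX_{l'}\mathbb I\{H_l,H_{l'}\ge\epsilon\}]\to0$.

If $H_l=0$, then $X_l=0$, and always $|X_l|\le1$. By (12),

$$\limsup\mathbb E\big(\mathcal E^{\rm end}-\hat\Psi(\lambda G^2)\big)^2=\limsup\mathbb E[X_lX_{l'}]\le4\epsilon/c_0 .$$

Letting $\epsilon\to0$ proves the formula.

The two special cases in the theorem follow from (17) and from $|\Psi(x)-\frac12|\le x\sqrt{\mathbb EH_l}\le x\sqrt\rho$. ∎

## E Proof of Corollary 5

When $\rho$ is bounded above and away from zero, Theorem 4 applies with $kb^2=1$ and $n=d^{1-\gamma+o(1)}$. It gives

$$\lambda=d^{((1-\gamma)\sqrt{1+\rho}-1)/2+o(1)} .$$

The exponent changes sign at $\rho=\rho_*$. Together with (4), this proves (i).

For (ii), let $n^\circ$ be the stated maximum and fix $\epsilon'\in(0,1)$. At $n=\lceil(1+\epsilon')n^\circ\rceil$ we have $\lambda\to\infty$. The expected error is then at most $\frac12(2\epsilon)^{1+\epsilon'}+o(1)<\epsilon$.

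Now take any sequence $n\le(1-\epsilon')n^\circ$. If $n\le(1-\epsilon')\frac d{2k-1}\log\frac1{2\epsilon}$, then Lemma 1 and (4) show that the expected error exceeds $\epsilon$ for large $d$. Otherwise $\rho$ is bounded away from zero and is at most $(1-\epsilon')\rho_*$. Then $\lambda\to0$ and the expected error tends to $\frac12>\epsilon$. ∎
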